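# Can the Next User Still Trust? On Calibration in Multi-User Greedy Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfectly calibrated outage predictor gives a single user a simple guarantee. If the user takes the first resource whose confidence is at most $q_{th}$, and resources are plentiful, its outage probability (OP) is at most $q_{th}$. We ask what remains of this guarantee for the users who scan the same resources afterwards, each with its own noisy observations. We first determine the exact joint law of their allocations. The allocated resources are mutually independent, and the $k$th user fares exactly like a lone user who believes the most optimistic of $k$ predictors. Its odds of outage can be $k$ times those of the first user, and as $k$ grows its OP tends to that of a blind choice. We then show that this protocol is extremal. Under a monotonicity condition, a common scan order produces stochastically more outages on accepted resources than any other adaptive scan policy. It also serves stochastically the most users. Finally, we derive the exact outage exponent of the $k$th user in Rayleigh fading, which identifies the number of users at which the guarantee starts to lose orders of magnitude.

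## I. Introduction

Suppose that a calibrated predictor assigns a channel an outage probability of 0.01. Should a user accept the channel? Does the answer change if nine other users have already chosen from the same list? The channel is still free, and one possible reason is that they all inspected it and turned it down.

Calibration describes a predictor's behavior on a typical resource, but only the first user meets typical resources. Later users meet what others have left behind. Poor resources collect at the front of the list, and each new user has a fresh chance to misjudge them. This happens even when the resources are independent and identically distributed (i.i.d.), the environment is stationary, and every predictor is perfectly calibrated. In this paper, we compute the effect exactly and identify the scan orders that make it largest and smallest.

### A. Related Work

*1) Calibration in Resource Allocation:* The greedy scheme studied here, in which a machine learning (ML) predictor screens resources one at a time, comes from Simmons, Simmons and Yacoub [1]. Raina *et al.* [2] showed that, under perfect calibration and with unlimited resources, its OP is at most the classification threshold. They left multi-user systems to future work. Molaei *et al.* [3] considered one user that needs several resources. It is also known that selection can spoil calibration in auctions and ranking systems [4], [5].

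*2) Screening by Competing Agents:* Economists have long recognized that one agent's rejections worsen the pool seen by another [6], [7]. The rule that accepts whatever at least one evaluator accepts is the polyarchy of Sah and Stiglitz [8]. Kleinberg and Raghavan [9] compared shared and independent evaluations in hiring. Closest to our first result, Peng and Garg [10] studied a market with a continuum of applicants, in which an applicant is matched when the best of its noisy scores clears a common cutoff. Their cutoff rises with the number of firms so as to clear the market, and independent evaluations then help when the noise is light-tailed. Our threshold is fixed by a reliability target, and we obtain the joint law of the individual allocations for any finite number of users.

*3) Online Matching:* Scanning in a common order is the matching rule of Karp, Vazirani and Vazirani [11]. We use their observation that it can be run from either side of the graph. When all resources have the same acceptance probability, the independence in Theorem 1 reduces to the classical independence of the inversion counts of a Mallows permutation (see [12]). Closest to our second result, Aamand, Chen and Indyk [13] proved that preferring vertices of lowest expected degree stochastically maximizes the matching size when the expected degrees are known. In our setting they are hidden, and the scan order determines what is learned about them. We also compare the quality of the matches.

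### B. Contributions

Our contributions are as follows.

1. We find the exact joint law of the resources allocated to $K$ greedy users, and each user's OP for any number of resources. The OP expressions of [1], [2] are the case $K=1$.
2. We give the sharp replacement for the guarantee of [2]: the OP of user $k$ is at most $kq_{th}/(1+(k-1)q_{th})$.
3. We prove that, among all adaptive scan policies, the common order stochastically maximizes the number of served users. Under a monotonicity condition, it also maximizes the number of outages among them.
4. We obtain the outage exponent of user $k$ in closed form for Rayleigh fading, including Clarke's model [14].

Section II describes the system, and Section III states the results. Section IV evaluates them on two examples, and Section V concludes. The theorems are proved in the Appendix.

## II. System Model

### A. Channel Model for a Resource

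There are $n\le\infty$ resources. The state $S_j$ of resource $j$ is its channel trajectory $h_j(\cdot)$, and the states are i.i.d. As in [2], a resource is in outage if it cannot support the rate $\gamma_{th}$ over the next $l$ samples:

$$
Y_j=\mathbf 1\Big\{\sum_{i=1}^{l}\log_2\big(1+\mathtt{SNR}\,|h_j(t+i)|^2\big)<\gamma_{th}\Big\}. \tag{1}
$$

We write $P=\mathbb P[Y_j=1]\in(0,1)$. Only Theorem 3 uses the particular form of (1). The $K$ users see the same channel on a given resource, as co-located devices would. This assumption is relaxed after Theorem 2.

### B. ML-based Outage Prediction

User $i$ assigns the confidence $Q_{ij}\in[0,1]$ to resource $j$. Given $S_j$, the confidences $Q_{1j},Q_{2j},\dots$ are i.i.d. This holds, for example, when all users run the same model on their own noisy pilots. The sequences $(S_j,Q_{1j},Q_{2j},\dots)$ are i.i.d. over $j$, and we drop $j$ for a generic resource. The predictor is *perfectly calibrated* if $\mathbb P[Y=1\mid Q_i]=Q_i$.

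User $i$ *accepts* a resource if $Q_i\le q_{th}$, where $0<q_{th}<1$, and rejects it otherwise. Define

$$
a=\mathbb P[Q_1\le q_{th}\mid S],\qquad y(a)=\mathbb P[Y=1\mid a],
$$

and assume that $F=\mathbb E[a]>0$. Let $G=\min\{i:Q_i\le q_{th}\}$, with $\min\emptyset=\infty$, and set

$$
w_r=\mathbb P[G=r]=\mathbb E[a(1-a)^{r-1}],\qquad W_k=\sum_{r=1}^k w_r,
$$

$$
\theta_r=\mathbb P[Y=1\mid G=r]=\frac{\mathbb E[y(a)\,a(1-a)^{r-1}]}{w_r}. \tag{2}
$$

Thus $\theta_r$ is the OP of a resource that is accepted after $r-1$ rejections. We put $\theta_r=0$ if $w_r=0$.

We call the system *monotone* if $0<a<1$ almost surely and $y$ is non-increasing. In a monotone system, resources that are more likely to be accepted are no more likely to fail.

### C. Greedy Resource Allocation

The users act in the order $1,\dots,K$. The active user inspects free resources one at a time, never the same one twice, and takes the first that it accepts. It is then *served*. A user that gives up, or runs out of resources, transmits on its own uninspected spare resource, whose OP is $P$.

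A *scan policy* chooses the next resource to inspect, or tells the user to give up. It may use all previous accept and reject decisions, together with independent randomness. Two policies are of particular interest.

- In the **common scan**, every user inspects the free resources in the order $1,2,\dots$. This is what happens when each user runs the scheme of [1], [2].
- In the **resumed scan**, every user starts at the first resource that nobody has inspected, proceeds in order, and gives up at the end of the list.

Let $P_n^{(k)}$ be the OP of user $k$ under the common scan. For one user, the spare plays the role of the final resource in [2], so that $|\mathcal R|=n+1$ in the notation of that paper. Under perfect calibration, its guarantee reads

$$
P_\infty^{(1)}=\theta_1=\mathbb E[Q_1\mid Q_1\le q_{th}]\le q_{th}. \tag{3}
$$

## III. On the Impact of Sharing

### A. Main Results

We begin with the exact law of the common scan. For the resource taken by user $k$, let $\xi_k$ record three quantities: the number of users that inspected it (including user $k$), its state, and the confidence that user $k$ assigned to it.

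**Theorem 1.** *Under the common scan with $n=\infty$, the records $\xi_1,\dots,\xi_K$ are independent, and $\xi_k$ has the law of $(G,S,Q_G)$ given $G\le k$. In particular, the users' outages are independent, and*

$$
P_\infty^{(k)}=\mathbb P\Big[Y=1\;\Big|\;\min_{i\le k}Q_i\le q_{th}\Big]. \tag{4}
$$

*For any $n$,*

$$
P_n^{(k)}=P-\sum_{r=1}^{k}\frac{w_r}{W_k}\,(P-\theta_r)\,\mathbb P[T_r+\dots+T_k\le n], \tag{5}
$$

*where the $T_m$ are independent geometric variables on $\{1,2,\dots\}$ with success probabilities $W_m$.*

*Proof:* See Appendix A. ∎

User $k$ consults only its own predictor, yet (4) is the OP of a user who consults $k$ predictors and believes the lowest confidence. This determines what calibration can still promise.

**Corollary 1.** *For a perfectly calibrated predictor,*

$$
P_\infty^{(k)}\le\frac{kq_{th}}{1+(k-1)q_{th}}, \tag{6}
$$

*and this is the best bound that depends only on $k$ and $q_{th}$. If $a>0$ almost surely, then $P_\infty^{(k)}\to P$ as $k\to\infty$. If the users always agree, that is, $a\in\{0,1\}$, then $P_\infty^{(k)}=P_\infty^{(1)}$ for all $k$.*

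*Proof:* We have $\mathbb P[Y=1,G\le k]\le kF\theta_1$ and $\mathbb P[Y=0,G\le k]\ge F(1-\theta_1)$. Together with (3) and (4), these give (6). Sharpness is shown in Section IV-A. If $a>0$ almost surely, then $\mathbb P[G\le k]\to1$, so the conditioning in (4) disappears in the limit. If $a\in\{0,1\}$, then $\{G\le k\}=\{G=1\}$ almost surely. ∎

We next ask how the common scan compares with other ways of ordering the inspections. For a policy $\pi$, let $M^\pi$ be the number of served users, and let $N^\pi$ be the number of served users in outage. We write $X\le_{st}X'$ if $\mathbb P[X\ge t]\le\mathbb P[X'\ge t]$ for all $t$.

**Theorem 2.** *Fix $K$, $q_{th}$ and $n\le\infty$, and let $\pi$ be any scan policy.*

*(a) If $0<a<1$ almost surely, then $M^\pi\le_{st}M^{\mathrm{common}}$.*

*(b) If the system is monotone, then $N^\pi\le_{st}N^{\mathrm{common}}$.*

*(c) If the system is monotone, $n=\infty$, and $\pi$ never gives up, then*

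$$
\mathrm{Bin}\big(K,P_\infty^{(1)}\big)\;\le_{st}\;N^\pi\;\le_{st}\;\sum_{k=1}^K\mathrm{Bern}\big(P_\infty^{(k)}\big), \tag{7}
$$

*where the summands are independent. The resumed scan attains the lower bound, and the common scan attains the upper bound.*

*Proof:* See Appendix B. ∎

With plentiful resources, letting every user run the single-user protocol is therefore the worst possible choice. An adversary that watched every decision and steered every inspection could do no more harm. The resumed scan is the best choice, and it restores (3) for every user without recalibration. When resources are limited, part (a) shows what the common scan offers in return: no policy sends fewer users to their spares.

Some condition on $y$ is needed in (b). If the users make identical mistakes on failing resources and disagree only on good ones, then $\theta_2=0<\theta_1$, and the second user benefits from the common scan.

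Identical channels, on the other hand, are not essential. Suppose that user $i$ has its own outage indicator $Y^{(i)}$, and that the pairs $(Y^{(i)},Q_i)$ are i.i.d. given a common state $S$. Only the outage of the user that takes a resource matters. Hence (4) and Theorem 2 hold with $Y$ replaced by an auxiliary Bernoulli variable of conditional mean $\mathbb P[Y^{(1)}=1\mid S,\,Q_1\le q_{th}]$, drawn independently of the confidences given $S$.

### B. Rayleigh Fading

Let $h(\cdot)$ be a circularly symmetric complex Gaussian process. Each user applies the same linear filter to finitely many past samples, observed in its own white Gaussian noise. After normalization, user $i$ holds

$$
Z_i=U+\sigma\eta_i,\qquad \sigma>0,
$$

where $U\sim\mathcal{CN}(0,1)$ is the filtered channel and the $\eta_i\sim\mathcal{CN}(0,1)$ are independent of each other and of $h$. The user reports $Q_i=\mathbb P[Y=1\mid Z_i]$, which is perfectly calibrated.

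Let $v=\mathrm{Var}\big(U\mid h(t+1),\dots,h(t+l)\big)$, and assume that $0<v<1$. Under Clarke's model, distinct samples have a nonsingular covariance matrix, so this holds whenever $U$ is correlated with a future sample. Put

$$
s_1=\frac{\sigma^2}{1+\sigma^2},\qquad s_2=\frac{\sigma^2}{v+\sigma^2}.
$$

**Theorem 3.** *Let $q_{th}\to0$, and let $k$ vary so that $\ln k/\ln(1/q_{th})\to x\in[0,\infty)$. Then $P_\infty^{(k)}=q_{th}^{\,E(x)+o(1)}$, where*

$$
E(x)=1-\frac{1}{s_2-s_1}\left[\frac{(s-s_1)_+^2}{1-s_1}-\frac{(s-s_2)_+^2}{1-s_2}\right] \tag{8}
$$

*and $s=\min\{1,\sqrt{x(s_2-s_1)}\}$. In particular, $E(x)=1$ exactly when $x\le s_1^2/(s_2-s_1)$, and $E(x)=0$ exactly when $x\ge1/(s_2-s_1)$.*

*Proof:* See Appendix C. ∎

On a logarithmic scale, $E(x)$ is the fraction of the promised reliability that user $k$ actually receives.

## IV. Results and Demonstration

The values in this section are evaluated from the formulas above. They are not simulation results.

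### A. A Two-Level Predictor

Let $P>q_{th}$. On a good resource, the predictor always reports $q_{th}$. On a failing resource, it reports $q_{th}$ with probability

$$
\varepsilon=\frac{q_{th}(1-P)}{(1-q_{th})P},
$$

independently for each user, and reports 1 otherwise. By Bayes' rule, this predictor is perfectly calibrated. From (4),

$$
\frac{P_\infty^{(k)}}{1-P_\infty^{(k)}}=\frac{q_{th}}{1-q_{th}}\cdot\frac{1-(1-\varepsilon)^k}{\varepsilon}.
$$

The last factor tends to $k$ as $P\to1$, which proves that (6) is sharp. It also tends to $k$ as $q_{th}\to0$ with $P$ fixed, which is the high-reliability regime. Table I gives an example.

**Table I.** OP of user $k$ for $P=0.5$, $q_{th}=0.01$ and $n=\infty$.

| $k$ | 1 | 2 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Reported confidence | 0.010 | 0.010 | 0.010 | 0.010 | 0.010 | 0.010 |
| Common scan | 0.010 | 0.020 | 0.047 | 0.088 | 0.389 | 0.500 |
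| Resumed scan | 0.010 | 0.010 | 0.010 | 0.010 | 0.010 | 0.010 |

### B. One-Step Rayleigh Prediction

For $l=1$, we have $v=1-|\rho|^2$, where $\rho$ is the correlation coefficient of $U$ and $h(t+1)$. A Rice variable increases stochastically with its noncentrality parameter. Hence $Q_i$ decreases with $|Z_i|$, the acceptance probability increases with $|U|$, and the conditional OP decreases with $|U|$. The system is therefore monotone whenever $0<F<1$, and Theorem 2 applies.

Take $|\rho|^2=0.9$ and $\sigma^2=0.1$, so that $s_1=1/11$ and $s_2=1/2$. The exponent falls below one as soon as $x>2/99$. It is approximately 0.65 at $x=1/2$ and 0.29 at $x=1$, and it vanishes at $x=22/9$.

## V. Conclusion

We studied the guarantee that a calibrated outage predictor offers when several greedy users share a list of i.i.d. resources. Under a common scan order, user $k$ inherits the errors of $k$ predictors. In a monotone system with plentiful resources, no scan policy is less reliable, and the single-user guarantee is recovered by starting each scan where the previous one ended.

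Our comparison holds at a fixed threshold, for statistically identical users that act one after another. Unequal rates, interleaved scans, and the joint choice of threshold and scan order remain open.

## Appendix

### A. Proof of Theorem 1

*1) Sweeping the resources.* In the common scan, user $i$ takes resource $j$ if and only if it took no earlier resource, it accepts $j$, and no user of smaller index took $j$. The same recursion describes the following *sweep*: visit the resources in order, and give each to the unserved user of smallest index that accepts it, if there is one. The two procedures therefore produce the same allocation.

Let $n=\infty$, and run the sweep with users $1,\dots,k$. Later users do not affect them. Call the period during which $m$ users are unserved *stage $m$*, for $m=k,\dots,1$. During this stage, relabel the unserved users as $1,\dots,m$ in order of index.

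The set of unserved users depends only on earlier resources. Thus the next resource, with its relabeled confidences, is independent of the past and distributed as $(S,Q_1,\dots,Q_m)$. Stage $m$ is therefore rejection sampling of the event $\{G\le m\}$. It visits $T_m$ resources, skips all but the last, and ends with a record $\zeta_m$ distributed as $(G,S,Q_G)$ given $G\le m$. The records $\zeta_k,\dots,\zeta_1$ are independent. They are also jointly independent of the $T_m$, of the skipped resources, and of the sequence of resources beyond the last stage.

The last resource of stage $m$ goes to the $G$th unserved user, and exactly $G$ users inspect it in the common scan. Hence $(\xi_1,\dots,\xi_k)$ is a function of $(\zeta_k,\dots,\zeta_1)$.

*2) The law of $\xi_k$.* User $k$ is last among the unserved users. It is therefore served in the first stage $m$ whose record has $G=m$. This is stage $r$ with probability

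$$
\frac{w_r}{W_r}\prod_{m=r+1}^{k}\frac{W_{m-1}}{W_m}=\frac{w_r}{W_k}.
$$

On this event, $\xi_k$ has the law of $(G,S,Q_G)$ given $G=r$. Summing over $r\le k$ gives the stated law, and hence (4).

*3) Independence.* The record $\xi_{k+1}$ is determined by the skipped resources and their stages, the resources beyond the last stage, and the confidences of user $k+1$ on all of these. These variables are jointly independent of $(\zeta_k,\dots,\zeta_1)$. Thus $\xi_{k+1}$ is independent of $(\xi_1,\dots,\xi_k)$ for every $k$.

*4) Finitely many resources.* The finite system is the infinite sweep stopped after resource $n$. If user $k$ is served in stage $r$ of the infinite sweep, its resource has position $T_r+\dots+T_k$, and the $T_m$ are independent of the records. Its OP is $\theta_r$ if this position is at most $n$, and $P$ otherwise. This gives (5). ∎

### B. Proof of Theorem 2

We prove (b) in four steps and then deduce (a) and (c). Throughout, $b=1-a$, $y_1=y$ and $y_0=1-y$. We write $\mu[f]$ for the integral of $f$ under a law $\mu$ on $(0,1)$.

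*1) Conditional laws.* A history lists the actions taken so far and their results. Once the policy's own randomness is fixed, a history is an intersection of events that each concern one resource. The resources are therefore independent given the history.

A resource that has been rejected $d$ times has *count* $d$, and the law of its $a$ is the prior reweighted by $b^d$. We call this *type $d$*. If one further user is known to accept it, the weight is $ab^d$, and we call this *type $d^*$*. In both cases, given $a$, the indicator $Y$ and the decisions of the remaining users are independent Bernoulli variables with means $y(a)$ and $a$. A resource of type $d^*$ has OP $\theta_{d+1}$.

For a list $\mathcal L$ of independent resources of given types, let $N_m(\mathcal L)$ be the number of outages on the resources taken when $m$ new users scan $\mathcal L$ in order. By the sweep of Appendix A, the first resource is taken with probability $1-b^m$ given $a$. In that case $m-1$ users continue, and otherwise all $m$ do. Let $B_r$ denote a Bernoulli variable of mean $\theta_r$, independent of everything else.

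*2) A correlation inequality.* Suppose that $L=d\mu'/d\mu$ is non-decreasing. Let $A,D\ge0$ be bounded functions with $A(a')D(a)\le A(a)D(a')$ whenever $a\le a'$. As in Chebyshev's association inequality, we integrate

$$
\big(L(a')-L(a)\big)\big(A(a)D(a')-A(a')D(a)\big)\ge0
$$

under $\mu\otimes\mu$ and obtain

$$
\mu'[A]\,\mu[D]\le\mu[A]\,\mu'[D]. \tag{9}
$$

Taking $A=y$ and $D=1$, with $\mu$ of type $r^*$ and $\mu'$ of type $(r-1)^*$, shows that $\theta_r\le\theta_{r+1}$.

**Lemma 1.** *Let $\mu,\mu'$ be as above, with $\mu[y]>0$. Let $f,g>0$ be bounded, with $f/g$ non-increasing. Let $\psi=\delta y-\lambda$ for constants $\delta,\lambda\ge0$, and suppose that $\mu[f\psi]\ge0$. Then, for $e\in\{0,1\}$,*

$$
\mu[gy_e]\,\mu'[f\psi]\le\mu'[gy_e]\,\mu[f\psi].
$$

*Proof:* Put $A=fy$ and $\kappa=\mu'[A]/\mu[A]$. Since $y$ and $f/g$ are non-increasing, (9) applies to each of $D=f$, $D=gy_0$ and $D=gy_1$. It gives $\mu'[D]\ge\kappa\mu[D]$. The first case yields

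$$
\mu'[f\psi]=\delta\kappa\,\mu[fy]-\lambda\,\mu'[f]\le\kappa\,\mu[f\psi].
$$

Multiply by $\mu[gy_e]$, and use $\kappa\mu[gy_e]\le\mu'[gy_e]$ together with $\mu[f\psi]\ge0$. ∎

*3) Three exchanges.*

**Lemma 2.** *Let $0\le c\le d$ and $m\ge0$. Let $\mathcal L$ consist of unstarred types with counts at most $d$. Then*

$$
N_m(d^*,\mathcal L)\le_{st}B_{d+1}+N_m(\mathcal L), \tag{10}
$$

$$
B_{c+1}+N_m(d^*,\mathcal L)\le_{st}B_{d+1}+N_m(c^*,\mathcal L), \tag{11}
$$

$$
N_m(c^*,d,\mathcal L)\le_{st}N_m(d,c^*,\mathcal L). \tag{12}
$$

*Proof:* For $m=0$, the only nontrivial claim is (11), which follows from $\theta_{c+1}\le\theta_{d+1}$. Let $m\ge1$, and fix a non-decreasing function $\phi$. Define

$$
R_i(e)=\mathbb E\,\phi\big(e+N_i(\mathcal L)\big)\quad(i\ge0),\qquad R_{-1}=R_0,
$$

$$
\delta_{i,e}=R_{i-1}(e+1)-R_{i-1}(e),\qquad\lambda_{i,e}=R_i(e)-R_{i-1}(e),
$$

and $\psi_{i,e}=\delta_{i,e}\,y-\lambda_{i,e}$. Clearly $\delta_{i,e}\ge0$ and $\lambda_{0,e}=0$.

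An $i$th user does not affect the first $i-1$. If it is served, its resource had at most $d+i-1$ rejections. Given all the decisions made, its outage is independent of the others and has probability at most $\theta_{d+i}$. Hence

$$
0\le\lambda_{i,e}\le\theta_{d+i}\,\delta_{i,e}\qquad(i\ge1). \tag{13}
$$

For (10), the first resource contributes at most its own outage indicator, which has mean $\theta_{d+1}$. It passes $m-1$ or $m$ users to the independent list $\mathcal L$, and $N_{m-1}(\mathcal L)\le N_m(\mathcal L)$.

For (11), let $(a,Y)$ have type $d^*$ and let $(a',Y')$ have type $c^*$, independently. Let $\mu$ and $\mu'$ be the laws of $a$ and $a'$. Put $f=b^m$ and $g=1$. The expectation of $\phi$ on the left side of (11) is

$$
\mathbb E\,R_{m-1}(Y+Y')-\mathbb E\Big[f(a)\big(R_{m-1}(Y+Y')-R_m(Y')\big)\Big].
$$

The right side has the same expression with the two resources exchanged. The right expectation minus the left one is therefore

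$$
\sum_{e\in\{0,1\}}\Big(\mu'[gy_e]\,\mu[f\psi_{i,e}]-\mu[gy_e]\,\mu'[f\psi_{i,e}]\Big), \tag{14}
$$

with $i=m$. Here $d\mu'/d\mu\propto b^{c-d}$ is non-decreasing in $a$, and $f/g$ is non-increasing. By (2), (13) and the monotonicity of $\theta$,

$$
\mu[f\psi_{m,e}]=\mu[f]\,(\theta_{d+m+1}\delta_{m,e}-\lambda_{m,e})\ge0.
$$

Lemma 1 now shows that (14) is nonnegative.

For (12), let $(a,Y)$ have type $d$ and let $(a',Y')$ have type $c^*$, with $\mu,\mu'$ defined accordingly. Put $g=1-b^m$ and $f=ab^{m-1}$. A resource offered to $m$ users is taken with probability $g$, and one offered to $m-1$ users is taken with probability $g-f$. Write $g'=g(a')$. The expectation of $\phi$ on the left side of (12) is

$$
\Sigma-\mathbb E\Big[g'f(a)\big(R_{m-2}(Y+Y')-R_{m-1}(Y')\big)\Big],
$$

where

$$
\begin{aligned}
\Sigma=\mathbb E\big[\,&gg'R_{m-2}(Y+Y')+g'(1-g)R_{m-1}(Y')\\
&+g(1-g')R_{m-1}(Y)+(1-g)(1-g')R_m(0)\big].
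\end{aligned}
$$

For $m=1$, we have $f=g$ and the terms containing $R_{-1}$ cancel, so the formula also holds in that case.

Since $\Sigma$ is symmetric in the two resources, the right expectation minus the left one is again (14), now with $i=m-1$. Here $d\mu'/d\mu\propto ab^{c-d}$ is non-decreasing, and $f/g=1/\sum_{p=0}^{m-1}b^{-p}$ is non-increasing. Moreover,

$$
\mu[f\psi_{m-1,e}]=\mu[f]\,(\theta_{d+m}\delta_{m-1,e}-\lambda_{m-1,e})\ge0.
$$

Lemma 1 applies once more and gives (12). ∎

*4) No deviation increases the outages.* Call a free resource *eligible* if the active user has not inspected it. The *reference rule* always inspects an eligible resource of largest count. By Step 1, the way it breaks ties does not affect the law of the final outage count $N$. Fix a non-decreasing $\phi$. Let $V(H)$ be the conditional expectation of $\phi(N)$ when the reference rule is followed after history $H$.

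Given $H$, list the free resources by non-increasing count, with eligible resources first among those of equal count. The list keeps this form when the first eligible resource of any given count is rejected. It also keeps this form when a resource is taken or a new user starts. Consequently, having all users scan this one fixed list implements the reference rule. In particular, $V(\emptyset)=\mathbb E\,\phi(N^{\mathrm{common}})$.

Suppose instead that the next inspection is of an eligible resource $x$ with count $c$, and that the reference rule is followed afterwards. Choose the list so that $x$ is first among the resources of count $c$. By the previous paragraph, the deviation only moves $x$ to the front of the active user's scan. All later users still scan the same fixed list.

Run both versions with the same confidences. Their allocations can differ only if the active user accepts $x$ and also accepts an eligible resource listed before $x$. Condition on its accepting $x$, and on a specified resource $u$, listed before $x$, being the first eligible one that it accepts. Let $d\ge c$ be the count of $u$. The resources remain independent, and $u$ and $x$ now have types $d^*$ and $c^*$.

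Condition also on the resources already taken and on those listed before $u$, including the later users' decisions on them. In both runs, these contribute the same number of outages and pass the same number $m$ of later users to the position of $u$. Let $\mathcal A$ be the part of the list strictly between $u$ and $x$, and let $\mathcal B$ be the part after $x$. The remaining outages satisfy

$$
\begin{aligned}
B_{c+1}+N_m(d^*,\mathcal A,\mathcal B)
&\le_{st}B_{d+1}+N_m(c^*,\mathcal A,\mathcal B)\\
&\le_{st}B_{d+1}+N_m(\mathcal A,c^*,\mathcal B).
\end{aligned}
$$

The first expression describes the deviation, and the last describes the reference rule. The first inequality is (11). For the second, move $c^*$ past the elements of $\mathcal A$ one at a time, conditioning each time on the preceding part of the list. Each element passed has count at least $c$, and no resource after it has a larger count, so (12) applies.

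The only other deviation is to give up. The allocations then differ only if the active user would accept some eligible resource. Conditioning on the first such resource $u$ in the same way reduces the comparison to (10).

Thus no action increases the conditional expectation of $V$. Under any policy $\pi$, the value $V$ of the current history is a bounded supermartingale. The allocation ends almost surely, because each inspection succeeds with conditional probability at least $w_K>0$. It follows that

$$
\mathbb E\,\phi(N^\pi)\le V(\emptyset)=\mathbb E\,\phi(N^{\mathrm{common}}),
$$

which proves (b).

*5) Parts (a) and (c).* The argument above used only that $y$ is a non-increasing function with values in $[0,1]$ and positive mean. Taking $y\equiv1$ counts every served user and proves (a).

The upper bound in (7) follows from (b) and Theorem 1. For the lower bound, all $K$ users are served. Given the final history, their outages are independent, and each has probability $\theta_r\ge\theta_1=P_\infty^{(1)}$ for some $r$. Under the resumed scan, $r=1$ for every user, so equality holds. ∎

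### C. Proof of Theorem 3

All constants below may depend on the channel model, but not on $q_{th}$ or $k$.

*1) The acceptance region.* Given the $l$ future samples, $U$ is complex Gaussian with variance $v$ and a mean that is linear in those samples. By (1), the samples are bounded on $\{Y=1\}$. Given $Y=1$, the variables $U$ and $Z_i$ are therefore mixtures of complex Gaussians with bounded means, and with variances $v$ and $v+\sigma^2$ respectively. Their conditional densities satisfy

$$
\ln p_{U\mid Y=1}(u)=-\frac{|u|^2}{v}+O(1+|u|), \tag{15}
$$

$$
\ln p_{Z\mid Y=1}(z)=-\frac{|z|^2}{v+\sigma^2}+O(1+|z|).
$$

Unconditionally, $Z_i\sim\mathcal{CN}(0,1+\sigma^2)$. By Bayes' rule, the confidence reported at $Z_i=z$ satisfies

$$
\ln Q(z)=-\frac{s_2-s_1}{\sigma^2}\,|z|^2+O(1+|z|).
$$

Define $\tau$ by $\ln(1/q_{th})=(s_2-s_1)\tau^2/\sigma^2$. For some constant $C$ and all large $\tau$, a user accepts when $|Z_i|\ge\tau+C$ and rejects when $|Z_i|\le\tau-C$.

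*2) Acceptance by at least one of $k$ users.* For $z\ge0$, we have $\mathbb P[|\eta_i|\ge z]=e^{-z^2}$. The component of $\eta_i$ in the direction of $U$ exceeds $z$ with probability at least a constant times $e^{-z^2}/(1+z)$. Hence, for some $C'>0$,

$$
\frac{C'}{1+\tau}\,e^{-(\tau+C-|U|)_+^2/\sigma^2}\le a\le e^{-(\tau-C-|U|)_+^2/\sigma^2}.
$$

Also, $1-(1-a)^k$ lies between $(1-1/e)\min\{1,ka\}$ and $\min\{1,ka\}$, and

$$
\ln k=\big(x(s_2-s_1)+o(1)\big)\frac{\tau^2}{\sigma^2}.
$$

Writing $|U|=r\tau$, we obtain, uniformly in $r\ge0$,

$$
\ln\big(1-(1-a)^k\big)=-\frac{\tau^2}{\sigma^2}\Big[\big((1-r)_+^2-s^2\big)_++o(1)\Big]. \tag{16}
$$

Capping $s$ at 1 does not change this expression, since $(1-r)_+\le1$.

*3) The exponent.* By (4),

$$
P_\infty^{(k)}=P\cdot\frac{\mathbb E[1-(1-a)^k\mid Y=1]}{\mathbb E[1-(1-a)^k]}.
$$

Apply Laplace's method in the radial variable $r$, using (15), (16) and $U\sim\mathcal{CN}(0,1)$. The Gaussian factor controls large $r$. Since $\sigma^2=s_1/(1-s_1)$ and $\sigma^2/v=s_2/(1-s_2)$, the denominator and the numerator equal $\exp\{-(\tau^2/\sigma^2)(J(\alpha)+o(1))\}$ with $\alpha=s_1$ and $\alpha=s_2$ respectively, where

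$$
J(\alpha)=\min_{r\ge0}\Big\{\frac{\alpha}{1-\alpha}\,r^2+\big((1-r)_+^2-s^2\big)_+\Big\}.
$$

The function in braces is convex and is minimized at $r=1-\max\{s,\alpha\}$. This gives

$$
J(\alpha)=\alpha-s^2+\frac{(s-\alpha)_+^2}{1-\alpha}.
$$

Therefore $E(x)=\big(J(s_2)-J(s_1)\big)/(s_2-s_1)$, which is (8).

Finally, the bracket in (8) vanishes for $s\le s_1$ and equals $s_2-s_1$ at $s=1$. It is strictly increasing between these points, because $(s-s_1)/(1-s_1)>(s-s_2)_+/(1-s_2)$ there. This proves the last two claims. ∎
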